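\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\kometo}{\texttt{Kometo}}
\renewcommand{\arraystretch}{1.5}

\title{A short proof of the minimax rates\\ of adaptive multi-fidelity optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{multi-fidelity optimization}, a learner maximizes a function under a budget $\Lambda$, and accurate evaluations cost more than rough ones. Fiegel, Gabillon and Valko determined the best simple regret for locally smooth functions, up to logarithmic factors, through lower bounds for all policies and upper bounds for their algorithm \kometo. We give a short, self-contained proof of both results in full. The main simplification is in the lower bounds. We replace two separate probabilistic arguments by one count, which follows from Pascal's rule. For the upper bounds, we treat the five regimes of the original statement together and recover its constants.
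\end{abstract}

\section{Introduction}

In multi-fidelity optimization, each evaluation of the target function comes with a choice of price, and the price controls the bias. A learner with a fixed budget must decide both where to evaluate and how much to pay. \citet{fgv} studied this problem when neither the smoothness of the function nor the relation between cost and bias is known. Their main result has two halves: lower bounds on the simple regret (their Theorem~1) and nearly matching upper bounds for \kometo\ (their Theorem~3). We reprove both and keep their numbers.

Most of the difficulty of the original proof lies in the lower bounds. It handles two obstacles separately. For the \emph{width} of the search tree, it compares the laws of the queries on a tree and on its truncation. For the \emph{depth}, it also builds a branch recursively from the hitting probabilities of the policy, counts the jumps of the deepest level reached, and applies Markov's inequality.

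We show that a single fact covers both obstacles. Hide the maximizer $L$ levels below a plateau. Then \emph{a deterministic policy with $n$ accurate evaluations finds it for at most $\binom{n+L}{L}$ of its possible locations}. The choice $L=1$ gives the width bound, and $L=4n+1$ gives the depth bound.

\paragraph{Related work}
The partition model comes from \citet{munos} and \citet{grill}, and \citet{sen} brought it to the multi-fidelity setting. \citet{mg} prove instance-dependent lower bounds for deterministic algorithms that must certify their error, which is a different problem. The only earlier proof we know of the theorems below is that of \citet{fgv}. From it we keep the hard functions, which are staircases with a plateau whose top is cut off at low fidelity. We also keep the pigeonhole argument behind the upper bounds, which they adapted from the analysis of \texttt{SequOOL} and \texttt{StroquOOL} by \citet{bgv}.

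Our other tools are classical. Averaging over instances is the easy direction of the principle of \citet{yao}. \citet{djw} combine it with decision trees in discrete black-box optimization, where the \textsc{Needle} and \textsc{LeadingOnes} problems are the analogues of the plateau and the staircase; see the survey of \citet{doerr}. Counting the leaves of a decision tree by Pascal's rule is familiar from the egg-dropping puzzle \citep{boardman}. Our proofs do not invoke any result of these works.

\paragraph{Main contributions}
\begin{itemize}
\item We derive all five lower bounds, for randomized policies, from one counting lemma (Lemma~\ref{lem:count}). The hard family is finite, uses two distinct approximations per function, and does not depend on the policy.
\item We observe that the high-budget and low-budget regimes of \kometo\ are the two branches of a minimum. One choice of fidelity level then gives all the upper bounds.
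\end{itemize}

\section{Problem setting}

We use the setting of \citet{fgv}. The target is $f:\X\to\mathbb R$. Each fidelity $z\in[0,1]$ has an approximation $f_z:\X\to\mathbb R$, a known cost $\lambda(z)\in[0,\infty]$ and an unknown bias $\zeta(z)\in[0,\infty]$. This means that
\[
\|f-g_z\circ f_z\|_\infty\le\zeta(z)
\]
for some strictly increasing function $g_z$. For every $c\ge1$, the learner has access to a fidelity $z_c$ with $\lambda(z_c)\le c$. The \emph{cost-to-bias function} is $\Phi(c)=\zeta(z_c)$.

A policy $\pi$ adaptively chooses pairs $(x,z)$, pays $\lambda(z)$ and observes $f_z(x)$. It spends at most $\Lambda$ in total and outputs a point $x_\Lambda$, which need not have been evaluated. Its simple regret is
\[
r_\Lambda(\pi)=\mathbb E\big[\max f-f(x_\Lambda)\big],
\]
the expectation being over the random seed of the policy.

\section{Assumptions}

\paragraph{Hierarchical partitioning}
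A partitioning $\mathcal P$ is a tree of subsets of $\X$, called cells. The root is $\X$, and every cell is split into $K\ge2$ children. Each cell contains a fixed point, its \emph{representative}. We write $P_k(x)$ for the cell of depth $k$ that contains $x$. Fix $\nu>0$ and $\rho\in(0,1)$, and put $\ell=\log(1/\rho)$.

\begin{assumption}[Target function]\label{ass:f}
There is a maximizer $x^\star$ of $f$ such that $f\ge f(x^\star)-\nu\rho^k$ on $P_k(x^\star)$ for every $k\ge0$.
\end{assumption}

\begin{definition}[Near-optimality dimension]
A cell $P$ of depth $k$ is \emph{near-optimal} if $\sup_Pf\ge f(x^\star)-3\nu\rho^k$. The class $S(\mathcal P,\nu,\rho,d,C)$ consists of the functions that satisfy Assumption~\ref{ass:f} and have at most $C\rho^{-dk}$ near-optimal cells at each depth $k$.
\end{definition}

As in the original theorems, the parameters range over
\[
0\le d\le d_{\max}=\frac{\log K}{\ell},\qquad
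C\ge C_{\min}=(K\rho^d)^{h_0},\qquad\text{where } h_0=\Big\lfloor\frac{\log3}{\ell}\Big\rfloor .
\]
In particular, $K\rho^d\ge1$ and $C\ge1$.

\begin{assumption}[Fidelities]\label{ass:z}
We have $\Phi\le\Psi$ on $[1,\infty)$, where $\Psi$ is one of the following non-increasing functions:
\begin{enumerate}
\item[(a)] $\Psi(c)=Ac^{-\alpha}$, with $A,\alpha>0$;
\item[(b)] $\Psi(c)=Be^{-c^\beta/\sigma}$, with $B,\sigma,\beta>0$;
\item[(c)] $\Psi(c)=\infty$ for $c<a$ and $\Psi(c)=0$ for $c\ge a$, with $a\ge1$.
\end{enumerate}
\end{assumption}

In case (b), we write $\theta=\beta/(1+\beta)$ and $b=\max\{1/(2\sigma),\log(B/\nu)\}$.

\section{Lower bound}

\begin{theorem}[Lower bounds; \citealp{fgv}]\label{thm:lb}
Fix $\mathcal P,\nu,\rho,d,C$ as above and one case of Assumption~\ref{ass:z}, with its parameters. For every large enough $\Lambda$ and every policy $\pi$, deterministic or randomized, there are $f\in S(\mathcal P,\nu,\rho,d,C)$, a cost function and approximations satisfying that assumption for which $r_\Lambda(\pi)$ is at least
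\[
\begin{array}{cccc}
\toprule
 & \text{case (a)} & \text{case (b)} & \text{case (c)}\\
\midrule
d=0 & D_1\Lambda^{-\alpha} & e^{-D_2\Lambda^{\theta}} & e^{-D_4\Lambda}\\
d>0 & D_1\Lambda^{-1/(d+1/\alpha)} & D_3\Lambda^{-1/d} & D_5\Lambda^{-1/d}\\
\bottomrule
\end{array}
\]
The constants $D_1,\dots,D_5>0$ depend on neither $\Lambda$ nor $\pi$.
\end{theorem}

\paragraph{Ideas of the proof}
The target is a staircase that climbs towards a hidden point. Cheap evaluations say nothing about this point. An accurate evaluation at $x$ answers the question ``is $x$ in the next cell of the hidden branch?'' repeatedly, until the first \emph{no}. A run therefore contains at most $L$ new answers \emph{yes} and at most $n$ answers \emph{no}, which leaves room for only $\binom{n+L}{L}$ different outputs. Appendix~\ref{app:lb} gives the complete proof.

\section{Algorithm}

We recall the algorithm \kometo\ of \citet{fgv}.

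\paragraph{Cell evaluations and openings}
For an integer $j\ge0$, the \emph{$j$-value} of a cell is the value of $f_{z_{e^j}}$ at its representative. \emph{Opening a cell at level $j$} makes the $i$-values of its $K$ children available for all $0\le i\le j$. This costs at most $K\sum_{i\le j}e^i\le\kappa e^j$, where $\kappa=Ke/(e-1)$.

\paragraph{\kometo}
Let $\tL=\big\lfloor\Lambda/\big(2\kappa(1+\log\Lambda)^2\big)\big\rfloor$ and $j_{\max}=\lfloor\log\tL\rfloor$.
\begin{enumerate}
\item \emph{Initialization.} Open the root at level $j_{\max}$.
\item \emph{Exploration.} For $k=1,\dots,\tL$ and, within each $k$, for the rounds $m=1,\dots,\lfloor\tL/k\rfloor$, set $j=\lfloor\log(\tL/(km))\rfloor$. Among the unopened cells of depth $k$ whose $j$-value is available, take one with the largest $j$-value and open it at level $j$.
\item \emph{Cross-validation.} For $j=0,\dots,j_{\max}$, let the candidate $x_j$ be the representative of a cell with the largest available $j$-value. Evaluate $f_{z_{\tL}}$ at the candidates and output the best one.
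\end{enumerate}
Ties are broken arbitrarily, and a round with no eligible cell is skipped. If $\tL=0$, the output is any point.

\section{Theoretical guarantees}

\begin{proposition}[Budget; \citealp{fgv}]\label{prop:budget}
For $\Lambda\ge1$, \kometo\ spends at most $\Lambda$.
\end{proposition}

For $\gamma,y\ge0$, let $\omega_\gamma(y)$ be the unique solution $t\ge0$ of $t\rho^{-\gamma t}=y$. With $W$ the Lambert function,
\[
\omega_0(y)=y,\qquad \omega_\gamma(y)=\frac{W(\gamma\ell y)}{\gamma\ell}\quad(\gamma>0).
\]

\begin{theorem}[Upper bounds; \citealp{fgv}]\label{thm:ub}
Let $\Lambda\ge1$ and $f\in S(\mathcal P,\nu,\rho,d,C)$, and let the cost function and the approximations satisfy Assumption~\ref{ass:z}. Define
\[
\begin{array}{cccc}
\toprule
 & h_1 & h_2 & \text{high budget}\\
\midrule
\text{(a)} & \omega_{d+1/\alpha}\Big(\frac{\tL\nu^{1/\alpha}}{4CeA^{1/\alpha}}\Big)
 & \omega_d\Big(\frac{\tL}{4C}\Big) & \nu\rho^{h_1}\le e^\alpha A\\
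\text{(b)} & \omega_{\theta d}\Big(\big(\frac{\tL}{4Ce}\big)^{\theta}(2\sigma\ell)^{-1/(1+\beta)}\Big)
 & \omega_d\Big(\frac{\tL}{4Ce(2\sigma b)^{1/\beta}}\Big) & h_1\ge b/\ell\\
\text{(c)} & \omega_d\Big(\frac{\tL}{4Cae}\Big) & h_1 & \text{always}\\
\bottomrule
\end{array}
\]
Let $h=h_1$ if the high-budget condition holds, and $h=h_2$ otherwise. The regret of \kometo\ satisfies
\[
r_\Lambda\le\frac{3\nu}{\rho}\rho^h+2\Psi(\tL)\quad\text{in cases (a) and (b)},\qquad
r_\Lambda\le\frac{\nu}{\rho}\rho^h\quad\text{in case (c)}.
\]
\end{theorem}

Expanding $\omega$ gives the tables of the original statement. There, the denominator $4Ce$ of $h_1$ in case (b) is misprinted as $4Che$; we follow the equation that defines $h_1$ in the original proof.

\begin{corollary}[Rates]\label{cor:rates}
As $\Lambda\to\infty$, the regret of \kometo\ is at most
\[
\begin{array}{cccc}
\toprule
 & \text{case (a)} & \text{case (b)} & \text{case (c)}\\
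\midrule
d=0 & \widetilde O(\Lambda^{-\alpha}) & e^{-\widetilde\Omega(\Lambda^{\theta})} & e^{-\widetilde\Omega(\Lambda)}\\
d>0 & \widetilde O(\Lambda^{-1/(d+1/\alpha)}) & \widetilde O(\Lambda^{-1/d}) & \widetilde O(\Lambda^{-1/d})\\
\bottomrule
\end{array}
\]
where $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log\Lambda$.
\end{corollary}

These are the rates of Theorem~\ref{thm:lb}. Appendix~\ref{app:ub} proves the three statements of this section.

\section{Discussion}

\paragraph{What the lower bound uses}
The hard instances share one cost function and one bias function, and every $g_z$ is the identity. Theorem~\ref{thm:lb} therefore holds even for a learner who knows all the parameters and the bias function, and who sees $f$ exactly above a known price.

\paragraph{Why the count is binomial}
An accurate evaluation has up to $L+1$ possible answers, so the plain decision-tree bound allows $(L+1)^n$ outputs. This loses a logarithm in the depth bound and is exponentially too large for the width bound. The binomial count is smaller because a level of the hidden branch can be discovered only once.

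\begin{thebibliography}{99}
\bibitem[Bartlett et~al.(2019)]{bgv}
Bartlett, P.~L., Gabillon, V., and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In \emph{Algorithmic Learning Theory}. arXiv:1810.00997.

\bibitem[Boardman(2004)]{boardman}
Boardman, M. (2004). The egg-drop numbers. \emph{Mathematics Magazine}, 77(5):368--372.

\bibitem[de~Montbrun and Gerchinovitz(2024)]{mg}
de Montbrun, \'E. and Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 12(4):1135--1164. arXiv:2308.00978.

\bibitem[Doerr(2018)]{doerr}
Doerr, C. (2018). Complexity theory for discrete black-box optimization heuristics. arXiv:1801.02037.

\bibitem[Droste et~al.(2006)]{djw}
Droste, S., Jansen, T., and Wegener, I. (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. \emph{Theory of Computing Systems}, 39(4):525--544.

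\bibitem[Fiegel et~al.(2020)]{fgv}
Fiegel, C., Gabillon, V., and Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. In \emph{Artificial Intelligence and Statistics}, PMLR 108:3493--3502. arXiv:2604.16239.

\bibitem[Grill et~al.(2015)]{grill}
Grill, J.-B., Valko, M., and Munos, R. (2015). Black-box optimization of noisy functions with unknown smoothness. In \emph{Neural Information Processing Systems}.

\bibitem[Munos(2011)]{munos}
Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{Neural Information Processing Systems}.

\bibitem[Sen et~al.(2018)]{sen}
Sen, R., Kandasamy, K., and Shakkottai, S. (2018). Multi-fidelity black-box optimization with hierarchical partitions. In \emph{International Conference on Machine Learning}.

\bibitem[Yao(1977)]{yao}
Yao, A.~C.-C. (1977). Probabilistic computations: Toward a unified measure of complexity. In \emph{Foundations of Computer Science}, pages 222--227.
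\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Fix an accuracy $\varepsilon\in(0,\nu]$ and a price $c\ge1$ such that $\Psi\ge\varepsilon$ on $[1,c)$. We choose them at the end. Define integers $h$ and $s$ by
\[
\rho\varepsilon<\nu\rho^h\le\varepsilon,\qquad K^s\le\rho^{-dh}<K^{s+1}.
\]
Then $0\le s\le h$, because $1\le\rho^{-d}\le K$. Fix a cell $Q$ of depth $h-s$, the plateau. For $u\in Q$, let
\[
U_k(u)=\begin{cases}Q&\text{if }h-s\le k\le h,\\ P_k(u)&\text{otherwise.}\end{cases}
\]
These sets decrease from $U_0(u)=\X$. The target $f^u$ equals $-\nu\rho^k$ on $U_k(u)\setminus U_{k+1}(u)$ and $0$ on $\bigcap_kU_k(u)$. The cost is $\lambda(z)=1/(1-z)$, with $z_t=1-1/t$ for $t\ge1$. The approximations are
\[
f^u_z=\begin{cases}f^u&\text{if }\lambda(z)\ge c\quad(\text{an \emph{exact} evaluation}),\\
\min(f^u,-\nu\rho^h)&\text{if }\lambda(z)<c\quad(\text{a \emph{cheap} evaluation}).\end{cases}
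\]
The set $U_k(u)$ determines $U_0(u),\dots,U_{k-1}(u)$, so
\begin{equation}\label{eq:local}
U_k(u)=U_k(v)\quad\Longrightarrow\quad\min(f^u,-\nu\rho^k)=\min(f^v,-\nu\rho^k).
\end{equation}
With $k=h$, this shows that cheap evaluations do not depend on $u$.

\begin{lemma}\label{lem:valid}
For every $u\in Q$, we have $f^u\in S(\mathcal P,\nu,\rho,d,C)$ and Assumption~\ref{ass:z} holds.
\end{lemma}

\begin{proof}
Exact evaluations have no bias, and cheap ones have bias at most $\nu\rho^h\le\varepsilon$. This gives Assumption~\ref{ass:z}. Assumption~\ref{ass:f} holds with $x^\star=u$, since $f^u(u)=0$ and $P_k(u)\subseteq U_k(u)$.

Each $U_i(u)$ is a union of at most $\rho^{-di}$ cells of depth $i$. Indeed, for $h-s\le i\le h$ it has $K^sK^{i-h}\le\rho^{-dh}\rho^{d(h-i)}$ such cells, and otherwise it has one. Given a depth $k$, put $i=\max(0,k-h_0)$. Every point outside $U_i(u)$ has value at most $-\nu\rho^{k-h_0-1}<-3\nu\rho^k$. So the near-optimal cells of depth $k$ lie in $U_i(u)$, and their number is at most
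\[
K^{k-i}\rho^{-di}=(K\rho^d)^{k-i}\rho^{-dk}\le C_{\min}\rho^{-dk}.\qedhere
\]
\end{proof}

Fix an integer $L\ge1$ and put $H=h+L$. Let $V$ be the set of representatives of the $K^{s+L}$ cells of depth $H$ in $Q$. A deterministic policy \emph{finds} $u\in V$ if its output on the instance $u$ lies in $P_H(u)$.

\begin{lemma}[Counting]\label{lem:count}
Let $n\ge0$ and $0\le m\le L$, and let $V'\subseteq V$ be a set on which $U_{H-m}(u)$ is constant. If one deterministic policy finds each $u\in V'$ with at most $n$ exact evaluations, then $|V'|\le\binom{n+m}{m}$.
\end{lemma}

\begin{proof}
We use induction on $n+m$. If $m=0$, then $|V'|\le1$. Let $m\ge1$ and $k=H-m\ge h$. The runs on the instances of $V'$ coincide until the first exact evaluation. If there is none, they have the same output, so $|V'|\le1$. Otherwise $n\ge1$, and this evaluation is at a common point $x$. Split $V'$ in two.
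\begin{itemize}
\item The points $u$ with $x\in U_{k+1}(u)$ all have $U_{k+1}(u)=P_{k+1}(x)$. By induction, there are at most $\binom{n+m-1}{m-1}$ of them.
\item The other points have $f^u(x)\le-\nu\rho^k$, so by \eqref{eq:local} they all give the same answer at $x$. The policy that assumes this answer instead of asking for it finds them with at most $n-1$ exact evaluations. By induction, there are at most $\binom{n+m-1}{m}$ of them.
\end{itemize}
The two bounds add up to $\binom{n+m}{m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The policy $\pi$ makes at most $n=\lfloor\Lambda/c\rfloor$ exact evaluations. For each value of its seed, Lemma~\ref{lem:count} with $m=L$ shows that it finds at most $\binom{n+L}{L}$ points of $V$. On each other instance it loses at least $\nu\rho^{H-1}\ge\varepsilon\rho^L$. Averaging over the seed and over $V$, we get an instance $u\in V$ with
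\begin{equation}\label{eq:master}
r_\Lambda(\pi)\ge\varepsilon\rho^L(1-p),\qquad p=\binom{n+L}{L}K^{-s-L}.
\end{equation}
For $L=1$, we have $p=(n+1)K^{-s-1}\le n\rho^{dh}+\frac12\le\frac\Lambda c(\varepsilon/\nu)^d+\frac12$. Hence
\begin{equation}\label{eq:width}
r_\Lambda(\pi)\ge\tfrac14\rho\varepsilon\qquad\text{if }4\Lambda\le c\,(\nu/\varepsilon)^d.
\end{equation}
For $L=4n+1$, the inequality $\binom{n+L}{L}(\frac13)^n(\frac23)^L\le1$ gives $p\le3^n(\frac34)^L=\frac34(\frac{243}{256})^n\le\frac34$. Hence
\begin{equation}\label{eq:depth}
r_\Lambda(\pi)\ge\tfrac14\rho\varepsilon\,\rho^{4\Lambda/c}.
\end{equation}
Now choose $\varepsilon$ and $c$ as follows.
\[
\begin{array}{lccc}
\toprule
\text{case} & \varepsilon & c & \text{bound used}\\
\midrule
\text{(a)} & \big(\nu^dA^{1/\alpha}/(4\Lambda)\big)^{1/(d+1/\alpha)} & (A/\varepsilon)^{1/\alpha} & \eqref{eq:width}\\
\text{(b) or (c), }d>0 & \nu(4\Lambda)^{-1/d} & 1 & \eqref{eq:width}\\
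\text{(b), }d=0 & Be^{-\Lambda^\theta/\sigma} & \Lambda^{1/(1+\beta)} & \eqref{eq:depth}\\
\text{(c), }d=0 & \nu & a & \eqref{eq:depth}\\
\bottomrule
\end{array}
\]
For large $\Lambda$, every row has $\varepsilon\le\nu$, $c\ge1$ and $\Psi\ge\varepsilon$ on $[1,c)$, so Lemma~\ref{lem:valid} applies. In the first two rows $c(\nu/\varepsilon)^d=4\Lambda$, and $\rho\varepsilon/4$ is the required bound. In the last two rows $\Lambda/c$ equals $\Lambda^\theta$ and $\Lambda/a$ respectively. For large $\Lambda$, they give the claim with any fixed $D_2>1/\sigma+4\ell$ and $D_4>4\ell/a$.
\end{proof}

\section{Upper bounds}\label{app:ub}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
We may assume $\tL\ge1$, so that $M=1+\log\Lambda\ge2$. The three phases cost at most
\[
\kappa\tL+\sum_{k,m\le\tL}\frac{\kappa\tL}{km}+M\tL\le\kappa\tL(1+M^2+M)\le2\kappa\tL M^2\le\Lambda.\qedhere
\]
\end{proof}

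\begin{lemma}\label{lem:ub}
Let $h\ge1$ be real and $j\ge0$ be an integer, with $\Psi(e^j)\le\nu\rho^h$ and $4Ch\rho^{-dh}e^j\le\tL$. Then \kometo\ has regret $r_\Lambda\le\nu\rho^h+2\Psi(e^j)+2\Psi(\tL)$.
\end{lemma}

\begin{proof}
Since $g_{z_t}$ is increasing, for every $t\ge1$,
\begin{equation}\label{eq:compare}
f_{z_t}(x)\ge f_{z_t}(x')\quad\Longrightarrow\quad f(x)\ge f(x')-2\Psi(t).
\end{equation}
The hypotheses give $h\le\tL$ and $j\le j_{\max}$. Let $k$ be the first depth at which $P=P_k(x^\star)$ is not opened at a level $\ge j$. Then $k\ge1$, and opening the parent of $P$ made the $j$-value of $P$ available. If a cell has a $j$-value at least that of $P$, then by \eqref{eq:compare} and Assumption~\ref{ass:f} its representative $x$ satisfies
\begin{equation}\label{eq:beat}
f(x)\ge f(x^\star)-\nu\rho^k-2\Psi(e^j).
\end{equation}

Suppose that $k\le h$, and put $y=\tL/(ke^j)\ge4C\rho^{-dk}\ge4$. At depth $k$, the rounds of level $j$ are the integers $m\in(y/e,y]$. Their number exceeds $y-y/e-1\ge y/4\ge C\rho^{-dk}$. Levels do not increase with $m$, so $P$ is unopened and eligible in all these rounds. Each round therefore opens a new cell satisfying \eqref{eq:beat}, and this cell is near-optimal because $\Psi(e^j)\le\nu\rho^k$. This gives more than $C\rho^{-dk}$ near-optimal cells, a contradiction.

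Thus $k>h$. The candidate $x_j$ satisfies \eqref{eq:beat}, and \eqref{eq:compare} gives $f(x_\Lambda)\ge f(x_j)-2\Psi(\tL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
If $h<1$, which includes the case $\tL=0$, Assumption~\ref{ass:f} gives $r_\Lambda\le\nu\le\nu\rho^{h-1}$. Assume $h\ge1$. By the definition of $\omega$,
\begin{equation}\label{eq:roots}
4Ch_1\rho^{-dh_1}w_1(h_1)=\tL=4Ch_2\rho^{-dh_2}w_2,
\end{equation}
where the non-decreasing function $w_1$ and the constant $w_2\ge1$ are
\[
\begin{array}{cccc}
\toprule
 & \text{(a)} & \text{(b)} & \text{(c)}\\
\midrule
w_1(t) & e\big(A/(\nu\rho^t)\big)^{1/\alpha} & e(2\sigma\ell t)^{1/\beta} & ea\\
w_2 & 1 & e(2\sigma b)^{1/\beta} & ea\\
\bottomrule
\end{array}
\]
The high-budget condition reads $w_1(h_1)\ge w_2$. By \eqref{eq:roots}, it is equivalent to $h_1\le h_2$. So $h=\min(h_1,h_2)$ in every regime.

Let $w=\max(w_1(h),w_2)$ and $j=\lfloor\log w\rfloor\ge0$. Since $e^j\le w$, equation \eqref{eq:roots} and monotonicity give $4Ch\rho^{-dh}e^j\le\tL$. Since $e^j\ge w/e$, we also have $\Psi(e^j)\le\nu\rho^h$. This is immediate in cases (a) and (c), and in case (b) it follows from
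\[
e^{j\beta}/\sigma\ge2\max(\ell h,b)\ge\ell h+\log(B/\nu).
\]
Lemma~\ref{lem:ub} now gives $r_\Lambda\le3\nu\rho^h+2\Psi(\tL)$. In case (c) we have $a\le e^j\le\tL$, so both bias terms of the lemma vanish and $r_\Lambda\le\nu\rho^h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
As $\Lambda\to\infty$, we have $\tL=\Theta(\Lambda/\log^2\Lambda)$ and $h_1\to\infty$, so eventually $h=h_1$. Write $h_1=\omega_\gamma(y)$ as in Theorem~\ref{thm:ub}. Here $y$ is proportional to $\tL$ in cases (a) and (c), and to $\tL^\theta$ in case (b). If $\gamma=0$, then $\rho^{h}=e^{-\ell y}$. If $\gamma>0$, then $h\rho^{-\gamma h}=y$ gives $h=O(\log y)$ and $\rho^{h}=(h/y)^{1/\gamma}=\widetilde O(y^{-1/\gamma})$. These are the stated rates. The term $\Psi(\tL)$ obeys the same bounds, because $\alpha\ge1/(d+1/\alpha)$ in case (a) and $\beta>\theta$ in case (b).
\end{proof}

\end{document}
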